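# The Fukushima–Tseng Active-Set Algorithm: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the convergence theorem of Fukushima and Tseng for their $\epsilon$-active set algorithm for mathematical programs with linear complementarity constraints. Its first part is false as stated: on a problem in two variables, with suitable parameters and starting point, every run converges to a point that is not B-stationary. We add one inexpensive step to the algorithm. Under the uniform LICQ, with positive initial tolerances and bounded iterates, we give a short proof that every cluster point is then B-stationary. The second part of the theorem, finite termination for a quadratic objective and zero tolerances, is proved under the uniform LICQ for the unmodified algorithm.

**Key words.** MPEC, B-stationary point, M-stationary point, $\epsilon$-active set.

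## 1 Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\begin{array}{lll} \text{minimize} & f(z) & \\ \text{subject to} & G_i(z) \ge 0,\ \ H_i(z)\ge 0,\ \ G_i(z)H_i(z)=0 & i = 1, \ldots, m, \\ & g_j(z) \le 0 & j = 1, \ldots, p, \\ & h_l(z) = 0 & l = 1, \ldots, q, \end{array} \tag{1}$$

in which $f:\Re^n\to\Re$ is continuously differentiable and $G_i,H_i,g_j,h_l$ are affine.

Fukushima and Tseng proposed an active-set algorithm for (1). Their main result [2, Theorem 2] assumes a uniform linear independence constraint qualification (LICQ), bounded iterates and mild conditions on $f$. It makes two assertions:

- (a) With positive tolerances, every cluster point of the iterates is B-stationary.
- (b) With zero tolerances and quadratic $f$, some iterate is B-stationary.

In an erratum [3], they reported that the proof of (a) gives only M-stationarity, and they recovered B-stationarity by modifying the algorithm and assuming an error bound. The discovery of the gap is therefore theirs. (We describe [3] from memory, not having had access to its text, and make no detailed comparison with its arguments.)

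Other methods are now known to reach B-stationary points. Kirches, Larson, Leyffer and Manns [4] treat bounds and complementarity conditions on the variables by separable trust-region subproblems. Nurkanović and Leyffer [7] allow general constraints and use linear programs with complementarity constraints as subproblems. Olikier and Waldspurger [8] analyze gradient projection onto an arbitrary closed set. Birgin and Martínez [1] show that an augmented Lagrangian method can miss B-stationarity even with exact subproblem solutions, and they repair it under LICQ by testing points on neighboring branches.

Our aim is to give a short proof of as much of [2, Theorem 2] as can be saved. Assertion (a) cannot be proved as stated. Section 5 refutes it and shows that no rule for choosing among the permitted subproblem solutions rescues it. We prove its full conclusion, under its original hypotheses and with no error bound, for the algorithm with one added step. For the unmodified algorithm we prove (b) in full, and we prove the M-stationarity statement that the argument of [2] actually supports.

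Three observations keep the proofs short:

1. If the tolerances do not tend to zero, they are eventually constant, so the algorithm becomes a plain descent method.
2. Under the uniform LICQ, the nearly active constraints are coordinates. In these coordinates, feasibility is restored by truncation and the linearized MPEC separates.
3. A quadratic function takes a single value on its critical points in an affine set.

We need none of the results that [2] imports: Hoffman's bound, Farkas' lemma, a stationarity theorem for MPECs, and a lemma of Luo and Tseng [6]. Beyond calculus and linear algebra, we use only the finite-dimensional Hahn–Banach theorem, to check that a search direction exists.

Several of the ideas are borrowed. The added step is the subproblem of [4], written in the coordinates just mentioned and used as a spacer step in the sense of [5]. Its acceptance test resembles a test in [1]. Using a fixed threshold for near-activity is familiar from [9]. The third observation is the standard idea behind the lemma of [6].

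Concerning notation, we list $G_1,\dots,G_m,H_1,\dots,H_m,-g_1,\dots,-g_p$ as $c_1,\dots,c_{2m+p}$. We write $a_s:=\nabla c_s$ and $b_l:=\nabla h_l$ for the constant gradients, and $h:=(h_1,\dots,h_q)$. An unmarked norm is Euclidean.

## 2 Basic Properties

A *pair* is a set $\{i,m+i\}$ with $1\le i\le m$. A *working set* is a set $W\subseteq\{1,\dots,2m\}$ that meets every pair. The index sets $(A,B)$ of [2] correspond to $W=A\cup(m+B)$. Let $D(W)$ be the union of the pairs contained in $W$. For $\alpha\ge0$, put

$$\begin{aligned}
\mathcal F_\alpha[W]&:=\{z:\ h(z)=0,\ \ c_s(z)\ge0\ \ \forall s,\ \ c_s(z)\le\alpha\ \ \forall s\in W\},\\
S_\alpha(z)&:=\{s:\ c_s(z)\le\alpha\},\\
W_\alpha(z)&:=S_\alpha(z)\cap\{1,\dots,2m\}.
\end{aligned}$$

Let $\mathcal F_\alpha$ be the union of $\mathcal F_\alpha[W]$ over all working sets. Then $\mathcal F_0$ is the feasible set of (1). Since it is a finite union of polyhedra, $d$ is tangent to $\mathcal F_0$ at $\bar z\in\mathcal F_0$ exactly when $\bar z+td\in\mathcal F_0$ for all small $t>0$. The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ for all such $d$.

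Throughout, we assume the *uniform LICQ* of [2]. By homogeneity, it says that for some fixed $\epsilon\ge0$ and $\eta>0$,

$$\Big\|\sum_{s\in S_\epsilon(z)}\lambda_sa_s+\sum_l\mu_lb_l\Big\|_1\ \ge\ \eta\,\|(\lambda,\mu)\|_\infty\qquad\text{for all } z\in\mathcal F_\epsilon \text{ and all }\lambda,\mu. \tag{2}$$

Let $S$ be one of the finitely many sets $S_\epsilon(z)$ with $z\in\mathcal F_\epsilon$. The vectors $a_s$ ($s\in S$) and $b_1,\dots,b_q$ are linearly independent. Complete them to a basis by some fixed rule, let $M_S$ be the matrix with this basis as its rows, and put

$$\|d\|_S:=\|M_Sd\|_\infty .$$

Thus the functions $c_s$ ($s\in S$) and $h_l$ are part of an affine coordinate system, which we call the *$S$-coordinates*. Fix $\kappa,\Gamma>0$ such that $\|d\|\le\kappa\|d\|_S$ for all $S$ and $d$, and $\|a_s\|_1\le\Gamma$ for all $s$.

Keeping only the constraints indexed by $S$ gives the set

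$$\mathcal C_S:=\Big\{y:\ h(y)=0,\ \ c_s(y)\ge0\ \ \forall s\in S,\ \ \prod_{s\in P\cap S}c_s(y)=0\ \text{ for every pair }P\Big\}.$$

Directly from the definitions,

$$y\in\mathcal C_S\iff y\in\mathcal F_0\qquad\text{whenever } c_s(y)>0 \text{ for all } s\notin S. \tag{3}$$

**Lemma 1** *Let $0\le\beta\le\alpha\le\epsilon$, let $W$ be a working set, and let $z\in\mathcal F_\alpha[W]$. Then some $z'\in\mathcal F_\beta[W]$ satisfies $\|z'-z\|\le\kappa(\alpha-\beta)$.*

**Proof.** We may assume $\alpha>\beta$, so that $\epsilon>0$. By subdividing $[\beta,\alpha]$ and using the triangle inequality, we may also assume $\Gamma\kappa(\alpha-\beta)\le\epsilon$.

Let $S:=S_\epsilon(z)\supseteq W$. Obtain $z'$ from $z$ by replacing the coordinate $c_s(z)$ with $\min\{c_s(z),\beta\}$ for each $s\in W$, and keeping the other $S$-coordinates. Then $\|z'-z\|\le\kappa(\alpha-\beta)$. Only the constraints with $s\notin S$ remain to be checked, and for these $c_s(z')>\epsilon-\Gamma\kappa(\alpha-\beta)\ge0$. ■

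We call $(\lambda,\mu)$ a *multiplier* at $\bar z\in\mathcal F_0$ if

$$\nabla f(\bar z)=\sum_{s\in S_0(\bar z)}\lambda_sa_s+\sum_l\mu_lb_l,\qquad\lambda_s\ge0\ \text{ for } s\in S_0(\bar z)\setminus W_0(\bar z). \tag{4}$$

The point $\bar z$ is *M-stationary* if it has a multiplier whose two components on each pair contained in $S_0(\bar z)$ are both nonnegative or have product zero. The next fact is standard.

**Lemma 2** *If $\bar z\in\mathcal F_0$ has a multiplier with $\lambda_s\ge0$ for all $s\in D(W_0(\bar z))$, then $\bar z$ is B-stationary.*

**Proof.** For $y\in\mathcal F_0$ near $\bar z$, (4) gives $\nabla f(\bar z)^T(y-\bar z)=\sum_{s\in S_0(\bar z)}\lambda_sc_s(y)$. If $\lambda_s<0$, then $s$ lies in a pair whose other constraint is positive at $\bar z$, hence at $y$. This forces $c_s(y)=0$. So every term of the sum is nonnegative. ■

## 3 The $\epsilon$-Active Set Algorithm and a Safeguard

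Steps 1–5 below are the algorithm of [2] in our notation. The parameters are $\sigma_1,\sigma_2,\omega_1\in(0,1)$, $\omega_2\in[0,1)$, $t_{\max}\in(0,\infty)$, and a continuous function $\rho:\Re_+\to\Re_+$ that vanishes exactly at $0$. Iteration $k$ starts from tolerances $\epsilon_k\in[0,\epsilon]$ and $\nu_k\ge0$, a working set $W^k$, and a point $z^k\in\mathcal F_{\epsilon_k}[W^k]$. A tolerance that is not explicitly updated keeps its value.

**Step 1:** Find $\hat z^k\in\mathcal F_{\epsilon_k}[W^k]$ with $f(\hat z^k)\le f(z^k)$, together with $\lambda^k,\mu^k,r^k$, such that, with $S^k:=S_{\epsilon_k}(\hat z^k)$,

$$\begin{gathered}\nabla f(\hat z^k)+r^k=\sum_{s\in S^k}\lambda^k_sa_s+\sum_l\mu^k_lb_l,\\ \|r^k\|_1\le\eta\nu_k/2,\qquad\lambda_s^k\ge0\quad\forall s\in S^k\setminus W^k.\end{gathered} \tag{5}$$

**Step 2:** If $W_{\epsilon_k}(\hat z^k)\ne W^k$, set $z^{k+1}:=\tilde z^k:=\hat z^k$ and $W^{k+1}:=W_{\epsilon_k}(\hat z^k)$, and end the iteration. [**Comment:** This strictly enlarges the working set, so at most $m$ consecutive iterations end here.]

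**Step 3:** If $\lambda^k_s\ge-\nu_k$ for all $s\in D(W^k)$, set $\nu_{k+1}:=\omega_1\nu_k$ and $\tilde z^k:=\hat z^k$, and go to Step 5.

**Step 4:** Pick $s_k\in D(W^k)$ with $\lambda^k_{s_k}<-\nu_k$, and find a solution $d^k$ of

$$\begin{aligned}
&\nabla f(\hat z^k)^Td\le-\eta\nu_k/2,\qquad \nabla f(\hat z^k)^Td<0,\qquad \|d\|_\infty\le1,\\
&b_l^Td=0\quad\forall l,\qquad a_s^Td=0\quad\forall s\in W^k\setminus\{s_k\},\\
&a_s^Td\ge0\quad\forall s\in S^k,\qquad a_s^Td\ge-c_s(\hat z^k)\quad\forall s\in S_\epsilon(\hat z^k)\setminus S^k .
\end{aligned} \tag{6}$$

Let $\bar t_k:=\min\{t_{\max},\sup\{t:\hat z^k+td^k\in\mathcal F_{\epsilon_k}\}\}$. Set $\tilde z^k:=\hat z^k+t_kd^k$, where $t_k$ is the first of $\bar t_k,\sigma_1\bar t_k,\sigma_1^2\bar t_k,\dots$ to pass the Armijo test

$$f(\hat z^k+td^k)\le f(\hat z^k)+\sigma_2t\,\nabla f(\hat z^k)^Td^k.$$

**Step 5:** Set $\epsilon_{k+1}:=\min\{\max\{\rho(\nu_{k+1}),\omega_2\epsilon_k\},\epsilon_k\}$. Let $z^{k+1}$ be the projection of $\tilde z^k$ onto $\mathcal F_{\epsilon_{k+1}}[W_{\epsilon_k}(\tilde z^k)]$, and set $W^{k+1}:=W_{\epsilon_{k+1}}(z^{k+1})$.

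The *safeguarded algorithm*, defined for $\epsilon_0,\nu_0>0$, begins each iteration with one additional step.

**Step 0:** Let $S:=S_\epsilon(z^k)$. For each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\nu_k$, compute one solution of

$$\text{minimize }\ \nabla f(z^k)^Ty\quad\text{ subject to }\quad y\in\mathcal C_S,\quad\|y-z^k\|_S\le\Delta, \tag{7}$$

provided this problem is feasible. Let $Y_k$ be the set of computed solutions that lie in $\mathcal F_0$. If $f(y)\ge f(z^k)-\nu_k$ for all $y\in Y_k$, go to Step 1. Otherwise let $y$ minimize $f$ over $Y_k$, set $z^{k+1}:=\tilde z^k:=\hat z^k:=y$ and $W^{k+1}:=W_{\epsilon_k}(y)$, and end the iteration.

**Note 1:** Step 0 involves no combinatorial search. In the $S$-coordinates, (7) splits into independent problems in one or two variables, as in [4]. Each minimizes a linear function over at most two line segments, so it is solved by comparing at most four endpoints. The step requires one factorization of $M_S$ and, when $\nu_k\le1$, at most $1+\log_2(1/\nu_k)$ trial points.

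**Note 2:** System (6) is solvable. By (2) at $\hat z^k$, the linear functional

$$\sum_{s\in S_\epsilon(\hat z^k)}\lambda_sa_s+\sum_l\mu_lb_l\ \longmapsto\ \eta\lambda_{s_k}$$

is well defined and has norm at most $1$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it extends to $\Re^n$ with the same norm, so it is represented by some $d$ with $\|d\|_\infty\le1$. Then $a_{s_k}^Td=\eta$, and $d$ is orthogonal to the other gradients in the display. By (5),

$$\nabla f(\hat z^k)^Td=\eta\lambda^k_{s_k}-(r^k)^Td<-\eta\nu_k/2.$$

Hence $d$ solves (6).

**Note 3:** In Step 4, $W^k\setminus\{s_k\}$ is still a working set, and its constraints are constant along $d^k$. So $\hat z^k+td^k$ stays in $\mathcal F_{\epsilon_k}$ exactly as long as all $c_s$ stay nonnegative. Those with $s\in S^k$ do not decrease, and the others start above $\epsilon_k$. Therefore

$$\bar t_k>0\qquad\text{and}\qquad\bar t_k\ge\min\{t_{\max},\epsilon_k/\Gamma\}. \tag{8}$$

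Since $d^k$ is a descent direction, the Armijo search ends with some $t_k>0$.

**Note 4:** Lemma 1 shows that the projection in Step 5 exists and bounds the distance moved. Thus every iteration of either algorithm satisfies

$$f(\tilde z^k)\le f(\hat z^k)\le f(z^k),\qquad\|z^{k+1}-\tilde z^k\|\le\kappa(\epsilon_k-\epsilon_{k+1}). \tag{9}$$

## 4 Convergence to B-Stationary Points

As in [2], the theorem concerns the sequences generated by a run, so Step 1 is understood to return a point whenever it is called. Let $\mathcal K$ be the set of iterations in which Step 3 is reached and its test succeeds. The boundedness assumed in (a) is also assumed in [2]. It holds, for example, when $\mathcal F_{\epsilon_0}$ is bounded.

**Theorem 1** *Assume the uniform LICQ (2).*

*(a) Let $\epsilon_0>0$ and $\nu_0>0$, and suppose that $\{z^k\}$ and $\{\hat z^k\}$ are bounded.*

- *(i) For both the original and the safeguarded algorithm, $\mathcal K$ is infinite, $\nu_k\to0$, $\epsilon_k\to0$, and every cluster point of $\{\hat z^k\}_{k\in\mathcal K}$ is M-stationary.*
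- *(ii) For the safeguarded algorithm, every cluster point of $\{z^k\}$ is B-stationary.*

*(b) Let $\epsilon_0=\nu_0=0$ and let $f$ be quadratic. Then some iterate $z^k$ of the original algorithm is B-stationary.*

**Proof.** (a) Let $Z$ be a closed ball containing all $z^k$ and all points within $\ell_\infty$-distance $t_{\max}$ of some $\hat z^k$. It then contains all $\tilde z^k$. On $Z$, the function $f$ is bounded and Lipschitz continuous, with constant $L$ say, and $\nabla f$ is uniformly continuous.

(i) Suppose $\mathcal K$ is finite, so that $\nu_k=\nu>0$ for large $k$. From then on, Step 5 changes $\epsilon_k$ only if $\epsilon_k>\rho(\nu)$, and it replaces it by $\max\{\rho(\nu),\omega_2\epsilon_k\}$. This can happen only finitely often. Step 5 also keeps $\epsilon_k$ positive, so $\epsilon_k=\alpha>0$ for large $k$. For these $k$, (9) gives $z^{k+1}=\tilde z^k$ and $f(z^{k+1})\le f(z^k)$.

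Choose $\theta>0$ so that $\|\nabla f(z)-\nabla f(z')\|_1\le(1-\sigma_2)\eta\nu/2$ whenever $z,z'\in Z$ and $\|z-z'\|_\infty\le\theta$. By (6) and the mean value theorem, the Armijo test accepts every trial step $t\le\theta$. With (8), this gives

$$t_k\ge\tau:=\min\{t_{\max},\ \alpha/\Gamma,\ \sigma_1\theta\}.$$

So each late execution of Step 4 lowers $f$ by at least $\sigma_2\tau\eta\nu/2$, and each iteration ending in Step 0 lowers it by at least $\nu$. Since $f$ is bounded on $Z$, both events occur finitely often. Then all late iterations end in Step 2, which is impossible.

Hence $\mathcal K$ is infinite and $\nu_k\to0$. The sequence $\{\epsilon_k\}$ is nonincreasing, and $\epsilon_{k+1}\le\max\{\rho(\nu_{k+1}),\omega_2\epsilon_k\}$ for $k\in\mathcal K$, so its limit is $0$. In particular, all cluster points of $\{z^k\}$ and $\{\hat z^k\}$ lie in $\mathcal F_0$.

Let $\hat z^k\to\bar z$ along a subsequence of $\mathcal K$, chosen so that $S^k=S$ and $W^k=W$ are constant. Then $S\subseteq S_0(\bar z)$, and $W=S\cap\{1,\dots,2m\}$ because Step 2 was passed. The gradients in (5) are linearly independent and $r^k\to0$, so $(\lambda^k,\mu^k)$ converges. Its limit, extended by zeros, is a multiplier at $\bar z$. On a pair contained in $W$, both components are nonnegative by Step 3. On any other pair, one component is zero. So $\bar z$ is M-stationary.

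(ii) Let $\bar z$ be a cluster point of $\{z^k\}$. By (9),

$$f(z^{k+1})+L\kappa\epsilon_{k+1}\ \le\ f(\tilde z^k)+L\kappa\epsilon_k\ \le\ f(z^k)+L\kappa\epsilon_k .$$

Thus $f(z^k)+L\kappa\epsilon_k$ is nonincreasing and has $f(\bar z)$ as a cluster value. It follows that $f(\tilde z^k)\to f(\bar z)$. Whether or not the iteration ends in Step 0, we also have

$$f(y)\ge f(\tilde z^k)-\nu_k\qquad\forall\, y\in Y_k. \tag{10}$$

Pass to a subsequence along which $z^k\to\bar z$ and $S_\epsilon(z^k)=S$ is constant. For $s\notin S$ we have $c_s(\bar z)\ge\epsilon\ge\epsilon_0>0$. By (3), the sets $\mathcal C_S$ and $\mathcal F_0$ therefore coincide near $\bar z$.

Let $d$ be tangent to $\mathcal F_0$ at $\bar z$, scaled so that $\|d\|_S<1$. Fix $\Delta\in\{1,\frac12,\dots\}$ so small that $\bar z+\Delta d\in\mathcal F_0$ and the two sets coincide on the ball $\|y-\bar z\|_S\le2\Delta$. For large $k$ in the subsequence, $\Delta\ge\nu_k$ and $\bar z+\Delta d$ is feasible for (7). The computed solution $y^k$ of (7) then satisfies

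$$\nabla f(z^k)^T(y^k-\bar z)\le\Delta\,\nabla f(z^k)^Td .$$

For large $k$ it also lies in the ball above, and hence in $Y_k$.

Let $y_\Delta$ be a cluster point of $\{y^k\}$. Then $\|y_\Delta-\bar z\|_S\le\Delta$. Taking limits in (10) and in the last inequality, we obtain, as $\Delta\downarrow0$,

$$0\ \le\ f(y_\Delta)-f(\bar z)\ =\ \nabla f(\bar z)^T(y_\Delta-\bar z)+o(\Delta)\ \le\ \Delta\,\nabla f(\bar z)^Td+o(\Delta).$$

Therefore $\nabla f(\bar z)^Td\ge0$.

(b) Here $\epsilon_k=\nu_k=0$, $r^k=0$ and $z^{k+1}=\tilde z^k$ for all $k$. Suppose $S^j=S^k$. Then $\hat z^j-\hat z^k$ is orthogonal to every $a_s$ with $s\in S^k$ and to every $b_l$. By (5), it is orthogonal to $\nabla f(\hat z^j)$ and $\nabla f(\hat z^k)$. Since $f$ is quadratic,

$$f(\hat z^j)-f(\hat z^k)=\tfrac12\big(\nabla f(\hat z^j)+\nabla f(\hat z^k)\big)^T(\hat z^j-\hat z^k)=0 .$$

If iteration $k$ executes Step 4, then $f(\hat z^j)<f(\hat z^k)$ for all $j>k$, so the set $S^k$ never recurs. Hence Step 4 is executed finitely often. The later iterations cannot all end in Step 2, so there is some $k\in\mathcal K$. For this $k$ we have $W^k=W_0(\hat z^k)$, and (5) and Step 3 show that $z^{k+1}=\hat z^k$ satisfies the hypothesis of Lemma 2. ■

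## 5 A Counterexample

We now show that Theorem 1(a)(ii) fails without Step 0. With $z=(u,v)$, $c_1=u$ and $c_2=v$, consider

$$\text{minimize }\ f(u,v)=\tfrac12(u-3v)^2-v\quad\text{ subject to }\quad u\ge0,\quad v\ge0,\quad uv=0. \tag{11}$$

Condition (2) holds with $\eta=1$ for every $\epsilon$. The objective is bounded below on $\mathcal F_\epsilon$, since $f\ge-\epsilon$ when $v\le\epsilon$ and $f\ge-\frac1{18}-\frac\epsilon3$ when $u\le\epsilon$. It is also Lipschitz continuous on bounded sets. The origin is not B-stationary, because $d=(0,1)$ is tangent there and $\nabla f(0)^Td=-1$.

**Proposition 1** *Apply the original algorithm to (11) with*

$$\eta=1,\quad\epsilon=\epsilon_0=\nu_0=\tfrac1{32},\quad\omega_1=\omega_2=\tfrac12,\quad\rho(\nu)=\nu,\quad W^0=\{2\},\quad z^0=(3\epsilon_0,\epsilon_0).$$

*Then Step 1 can always be carried out. However it is carried out, $\{z^k\}$, $\{\hat z^k\}$ and $\{\tilde z^k\}$ converge to the origin. Hence [2, Theorem 2(a)] is false.*

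**Proof.** We show by induction that

$$\nu_k=\epsilon_k=2^{-k}\epsilon_0,\qquad W^k=\{2\},\qquad z^k=(u_k,\epsilon_k)\ \text{ with }\ 2\epsilon_k<u_k\le7\epsilon_k. \tag{12}$$

This holds for $k=0$. Assume it for $k$, and write $\alpha:=\epsilon_k$. The point $(3\alpha,\alpha)$ is admissible in Step 1, with $r^k=0$ and $\lambda_2^k=-1$.

Now let $\hat z^k=(u,v)$ be any admissible point. Then $v\le\alpha$, and

$$-v\ \le\ f(\hat z^k)\ \le\ f(z^k)\ \le\ 8\alpha^2-\alpha\ \le\ -\tfrac34\alpha .$$

The first component of (5) reads $u-3v+r_1^k=\lambda^k_1$. Here $|r_1^k|\le\alpha/2$ and $\lambda_1^k\ge0$, where we put $\lambda_1^k:=0$ if $1\notin S^k$. Hence $u\ge3v-\alpha/2>\alpha$. It follows that $1\notin S^k$, and so $u\le3v+\alpha/2\le7\alpha/2$.

Step 2 is therefore passed. The test in Step 3 succeeds because $D(\{2\})$ is empty, so $\tilde z^k=\hat z^k$. Both tolerances are halved, and Step 5 gives $z^{k+1}=(u,\alpha/2)$ and $W^{k+1}=\{2\}$. This proves (12) for $k+1$. The bounds obtained show that all three sequences tend to the origin. In particular they are bounded, so every hypothesis of [2, Theorem 2(a)] holds. ■

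The example locates the gap in [2]. Both constraints are active in the limit, but the pair is never contained in a working set, so the negative multiplier $\lambda_2^k$ is never tested.

Exact subproblem solutions do not help, whatever the parameters. The point $(3\epsilon_k,\epsilon_k)$ is the unique global minimizer of the subproblem of [2], which fixes $v=\epsilon_k$. With this choice, any $\epsilon_0,\nu_0>0$, and $z^0,W^0$ as above, every iteration belongs to $\mathcal K$ and $z^{k+1}=(3\epsilon_k,\epsilon_{k+1})\to0$.

## 6 Conclusion

Under the uniform LICQ, the finite termination result of Fukushima and Tseng for quadratic objectives and zero tolerances holds as stated and has a proof of a few lines. Their asymptotic B-stationarity result is false for the original algorithm. It becomes true, under the same hypotheses, once the separable trial step (7) is added. That step is the source of the B-stationarity: the proof uses the other steps only to keep the objective nearly monotone and to drive the tolerances to zero. We have not tested the safeguarded algorithm numerically.

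## References

[1] Birgin, E. G. and Martínez, J. M., *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[2] Fukushima, M. and Tseng, P., *An implementable active-set algorithm for computing a B-stationary point of the mathematical program with linear complementarity constraints*, Technical Report 99020, Department of Applied Mathematics and Physics, Kyoto University, 1999. Journal version: SIAM J. Optim., 12 (2002), 724–739. Our statements and numbering refer to the report.

[3] Fukushima, M. and Tseng, P., *An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints: Erratum*, SIAM J. Optim., 17 (2007), 1253–1257.

[4] Kirches, C., Larson, J., Leyffer, S. and Manns, P., *Sequential linearization method for bound-constrained mathematical programs with complementarity constraints*, arXiv:2009.14047, 2020.

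[5] Luenberger, D. G., *Linear and Nonlinear Programming*, 2nd ed., Addison-Wesley, Reading, 1984.

[6] Luo, Z.-Q. and Tseng, P., *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., 2 (1992), 43–54.

[7] Nurkanović, A. and Leyffer, S., *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[8] Olikier, G. and Waldspurger, I., *Projected gradient descent accumulates at Bouligand stationary points*, arXiv:2403.02530, 2024.

[9] Pang, J.-S., Razaviyayn, M. and Alvarado, A., *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), 95–118.
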